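# On generic stability with respect to the ordering cone in set optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
The dependence of the minimal solution set on the ordering cone is studied for finite dimensional set optimization problems with the upper set relation, at least two objectives, a fixed compact feasible set, a continuous compact-valued objective map and solid pointed cones. Stability means Painlevé–Kuratowski convergence to the closure of the minimal solution set. At a Baire generic cone, single-valued problems are stable, and Levitin–Polyak well-posedness implies the upper part of the convergence. For convex problems with convex values, generic stability is decided in every dimension. The upper part holds generically for all such problems in $n$ variables if and only if $n\le 2$, and the lower part if and only if $n=1$. In three variables both parts can fail at every cone. Finally, a linear problem with three objectives, box constraints and finitely many scenarios is constructed which is unstable on an entire open set of cones containing the Lorentz cone. Every polyhedral approximation of a strictly convex cone in this set eventually produces minimal solutions at distance at least one from the true ones.

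**Keywords** Set optimization · Ordering cone · Painlevé–Kuratowski convergence · Generic stability · Levitin–Polyak well-posedness

**Mathematics Subject Classification** 49J53 · 49K40 · 90C29 · 90C31

## 1 Introduction

In set optimization, feasible points are compared through a relation between their image sets [14]. The upper set relation is of particular interest because it describes worst case robustness in multiobjective optimization [4,12]. It is built from an ordering cone, which represents the preferences of a decision maker. This cone is seldom known exactly, and in computations it is often replaced by a polyhedral one. It is therefore a basic question whether nearby cones give nearby solution sets.

For vector optimization, perturbations of the ordering were studied by Tanino and Sawaragi [20], Luc et al. [16] and Li et al. [15] (see also [2]). Even a linear problem may be unstable at particular cones, so without special assumptions one can only expect stability for typical data. Results of this kind usually rest on the theorem of Fort [5]. Generic stability and generic well-posedness under perturbations of the objective are treated in [17,21,22]. Daniilidis and Pang [3] proved that closed-valued semialgebraic maps between Euclidean spaces are generically continuous.

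Stability in set optimization was investigated by Gutiérrez et al. [7], Han and Huang [9], Karuna and Lalitha [13] and Han et al. [10], and recently for approximate weak solutions by Han [8]. The work closest to the present one is that of Gupta and Srivastava [6]. They introduced Levitin–Polyak (in short LP) well-posedness in the set sense and, separately, proved the upper Painlevé–Kuratowski convergence of weak minimal solution sets under perturbations of the cone. For minimal solutions they assumed strict convexity [6, Corollary 5.2], under which minimal and weak minimal solutions coincide [9]. This leaves open what happens to minimal solutions when the two notions differ, and whether LP well-posedness has any bearing on it.

We answer both questions at generic cones, for continuous compact-valued maps on compact sets in finite dimensions. In Sect. 3 we show that single-valued problems are generically stable and that, at a generic cone, LP well-posedness implies the upper part of the convergence. In Sect. 4 we prove that convex problems with convex values generically satisfy the upper part in at most two variables, and both parts in one variable. In Sect. 5 these bounds are shown to be exact. In particular, there is a linear problem in three variables, with a compact convex set of scenarios, for which both parts fail at *every* solid pointed cone. In Sect. 6 we show that finitely many scenarios already suffice for instability on an open set of cones in $\mathbb R^3$, and that then no polyhedral approximation of the Lorentz cone is consistent. The positive results concern perturbations of the cone alone. The negative ones apply all the more when the feasible set may be perturbed too.

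The cause of the instability is specific to the set criterion: two different sets may be equivalent for one cone and strictly comparable for a slightly smaller one. Our constructions combine this with the classical fact that efficient sets of convex problems need not be closed [1]. The category arguments of Sect. 3 are variants of that of Fort [5].

## 2 Preliminaries

Let $X=\mathbb R^n$ and $Y=\mathbb R^m$, $m\ge2$, with Euclidean norms. Throughout, $A\subseteq X$ is nonempty and compact, and $F:X\rightrightarrows Y$ has nonempty compact values and is continuous in the Hausdorff metric.

For a sequence of sets $(M_k)$, we denote by $\operatorname{Li}M_k$ the set of limits, and by $\operatorname{Ls}M_k$ the set of cluster points, of sequences $x_k\in M_k$. The sets converge to $M$ in the Painlevé–Kuratowski sense if $\operatorname{Ls}M_k\subseteq M\subseteq\operatorname{Li}M_k$.

Let $\mathcal C$ be the space of closed convex pointed cones in $Y$ with nonempty interior, endowed with this convergence. Put $L^+=\{\ell:\langle\ell,y\rangle\ge0\text{ for all }y\in L\}$. We use the following standard facts (see [18, Chapter 4 and Corollary 11.35]). The space $\mathcal C$ is locally compact and metrizable, the map $L\mapsto L^+$ is a homeomorphism of $\mathcal C$, and the pairs $(K,K')$ with $K\setminus\{0\}\subseteq\operatorname{int}K'$ form an open subset of $\mathcal C\times\mathcal C$.

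A property holds at a *generic* cone of an open set $\mathcal O\subseteq\mathcal C$ if it holds outside a countable union of nowhere dense subsets of $\mathcal O$. By Baire's theorem, such cones are dense in $\mathcal O$.

For $L\in\mathcal C$, consider the problem

$$(P_{L,A})\qquad \min\nolimits_L F(x)\quad\text{subject to } x\in A.$$

We write $x'\preccurlyeq_Lx$ if $F(x')\subseteq F(x)-L$, and $x'\sim_Lx$ if also $x\preccurlyeq_Lx'$. We say that $x'$ *dominates* $x$ if $x'\preccurlyeq_Lx$ and $x'\not\sim_Lx$. Put $S_L(x)=\{x'\in A:x'\preccurlyeq_Lx\}$.

**Definition 2.1** [14] A point of $A$ is a *minimal solution* of $(P_{L,A})$ if no point of $A$ dominates it. The set of these points is denoted by $\mathrm{Min}_L$.

**Definition 2.2** [6] A sequence $(x_k)$ in $X$ is *LP minimizing* if there are $\epsilon_k\to0^+$ and $v_k\in\mathrm{Min}_L$ with $d(x_k,A)<\epsilon_k$ and $F(x_k)\subseteq F(v_k)+\epsilon_k\bar B-L$, where $\bar B$ is the closed unit ball. The problem $(P_{L,A})$ is *LP well-posed* (in the set sense) if $d(x_k,\mathrm{Min}_L)\to0$ along a subsequence of every such sequence.

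**Definition 2.3** The problem is *upper stable* at $L$ if $\operatorname{Ls}\mathrm{Min}_{L_k}\subseteq\operatorname{cl}\mathrm{Min}_L$ whenever $L_k\to L$ in $\mathcal C$. It is *lower stable* at $L$ if $\mathrm{Min}_L\subseteq\operatorname{Li}\mathrm{Min}_{L_k}$ whenever $L_k\to L$. It is *stable* at $L$ if both properties hold.

The closure is needed because limit sets are closed, while $\mathrm{Min}_L$ need not be.

**Definition 2.4** Let $\mathcal O\subseteq\mathcal C$ be open.

(i) The problem is *convex on* $\mathcal O$ if $A$ and the sets $F(x)$, $x\in A$, are convex, and
$$F(\lambda x+(1-\lambda)x')\subseteq\lambda F(x)+(1-\lambda)F(x')-L$$
for all $x,x'\in A$, $\lambda\in[0,1]$ and $L\in\mathcal O$.

(ii) The problem is *linear* if $A$ is a box and $F(x)=\{Tx:T\in\mathcal U\}$ for a compact convex set $\mathcal U$ of affine maps from $X$ to $Y$. It has $N$ *scenarios* if $\mathcal U$ is the convex hull of $N$ maps.

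A linear problem is convex on $\mathcal C$. Let $h(x,\ell)=\max_{y\in F(x)}\langle\ell,y\rangle$. If the problem is convex on $\mathcal O$ and $L\in\mathcal O$, then $h(\cdot,\ell)$ is convex on $A$ for $\ell\in L^+$, and separation gives

$$x'\preccurlyeq_Lx\iff h(x',\ell)\le h(x,\ell)\ \text{ for all }\ell\in L^+.\tag{1}$$

In particular, $S_L(x)$ is then convex.

Let $\mathcal V$ be the countable family of finite unions of open balls in $X$ with rational centres and radii. For $V\in\mathcal V$, define

$$\mathcal G_V=\{L:\mathrm{Min}_L\cap V\ne\emptyset\},\qquad \mathcal A_V=\{L:S_L(x)\subseteq V\text{ for some }x\in A\}.$$

**Lemma 2.1** *The following hold.*

*(i) If $x_k'\preccurlyeq_{L_k}x_k$, $x_k'\to x'$, $x_k\to x$ and $L_k\to L$, then $x'\preccurlyeq_Lx$.*

*(ii) The set $\mathcal A_V$ is open and contained in $\mathcal G_V$.*

*Proof* (i) Given $p\in F(x')$, choose $p_k\in F(x_k')$ with $p_k\to p$ and $q_k\in F(x_k)$ with $q_k-p_k\in L_k$. A cluster point $q$ of $(q_k)$ satisfies $q\in F(x)$ and $q-p\in L$.

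(ii) Openness follows from (i) and the compactness of $A$. The sets $S_L(x)$ are compact, so every chain in $S_L(x)$ has a lower bound in $S_L(x)$. By Zorn's lemma, $S_L(x)$ contains a minimal solution (this is the usual domination argument, see [11]). □

**Lemma 2.2** *For $L\in\mathcal C$ there is a continuous path $(L^t)_{|t|<1}$ in $\mathcal C$ with $L^0=L$ such that, for $t>0$,*
$$(L^t)^+\setminus\{0\}\subseteq\operatorname{int}L^+,\qquad L^+\setminus\{0\}\subseteq\operatorname{int}(L^{-t})^+.$$
*For each $t>0$, all cones $L'$ near $L$ satisfy $L^{-t}\subseteq L'\subseteq L^t$. Every neighbourhood of $L$ contains a nonempty open set of cones containing $L$, and a nonempty open set of cones contained in $L$.*

*Proof* Let $B$ be a compact base of $L^+$ and $p$ a relative interior point of $B$. Let $(L^t)^+$ be the cone generated by $p+(1-t)(B-p)$. The displayed inclusions hold and persist under small perturbations of both cones. The other assertions follow by duality. □

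Call $\mathcal S\subseteq\mathcal O$ *monotone* if it contains, with each of its members, all smaller cones of $\mathcal O$, or if it contains, with each of its members, all larger cones of $\mathcal O$.

**Lemma 2.3** *Let $\mathcal O\subseteq\mathcal C$ be open. A subset of $\mathcal O$ which is open, relatively closed or monotone has nowhere dense boundary in $\mathcal O$.*

*Proof* The first two cases are elementary. By Lemma 2.2, every open set which meets a monotone set $\mathcal S$ also meets $\operatorname{int}\mathcal S$. So the boundary of $\mathcal S$ contains no nonempty open set. □

## 3 LP well-posedness and stability at generic cones

In this section, we establish the positive results which hold for any number of variables. The first one describes two classes of problems which are generically stable.

**Theorem 3.1** *The problem is stable at a generic cone of $\mathcal C$ in each of the following cases:*

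*(i) the relation $\sim_L$ on $A$ does not depend on $L$, as is the case when $F$ is single-valued;*

*(ii) $m=2$, and $A$ and the graph of $F$ are semialgebraic.*

*Proof* The problem is stable at every cone which lies on the boundary of no $\mathcal G_V$. So it suffices to show that these boundaries are nowhere dense.

(i) Let $L\subseteq L'$, $x\in\mathrm{Min}_{L'}$ and $x'\in S_L(x)$. Then $x'\preccurlyeq_{L'}x$, hence $x'\sim_{L'}x$, and so $x'\sim_Lx$. Thus $\mathrm{Min}_{L'}\subseteq\mathrm{Min}_L$. Therefore $\mathcal G_V$ is monotone and Lemma 2.3 applies.

(ii) The space $\mathcal C$ is parametrized by the pairs of unit generators $(p,q)$ with $\det(p,q)>0$. By the Tarski–Seidenberg theorem, $\mathcal G_V$ is a semialgebraic subset of this manifold, so its boundary is nowhere dense (compare [3]). □

We now relate LP well-posedness to stability. No convexity is required.

**Theorem 3.2** *A generic cone $L\in\mathcal C$ has the following property. If $L_k\to L$ and $x\in\operatorname{Ls}\mathrm{Min}_{L_k}$, then $x\sim_Lv$ for some $v\in\operatorname{cl}\mathrm{Min}_L$. If, for such a cone, $(P_{L,A})$ is LP well-posed, then the problem is upper stable at $L$.*

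*Proof* Let $L$ lie on the boundary of no $\mathcal A_V$. Passing to a subsequence, let $x_k\in\mathrm{Min}_{L_k}$ and $x_k\to x$. Suppose that the compact set $C=\{x'\in A:x'\sim_Lx\}$ misses $\operatorname{cl}\mathrm{Min}_L$. Choose $V\in\mathcal V$ which contains $C$ and misses $\mathrm{Min}_L$.

Every point of $S_{L_k}(x_k)$ is $\sim_{L_k}$-equivalent to $x_k$. By Lemma 2.1(i), $S_{L_k}(x_k)\subseteq V$ for large $k$. Hence $L\in\operatorname{cl}\mathcal A_V$, and so $L\in\mathcal A_V\subseteq\mathcal G_V$, a contradiction.

Thus $x\sim_Lv=\lim v_j$ with $v_j\in\mathrm{Min}_L$. By continuity of $F$,
$$F(x)\subseteq F(v)-L\subseteq F(v_j)+\epsilon_j\bar B-L$$
for some $\epsilon_j\to0^+$. The constant sequence $x$ is therefore LP minimizing, and LP well-posedness gives $x\in\operatorname{cl}\mathrm{Min}_L$. □

The following example shows that exceptional cones occur in both theorems.

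**Example 3.1** Fix $L\in\mathcal C$ and a nonzero boundary point $p$ of $L$. Let $A=[0,1]$ and $F(x)=\{xp\}$. Then $\mathrm{Min}_L=\{0\}$ and $(P_{L,A})$ is LP well-posed, whereas $\mathrm{Min}_{L^{-t}}=[0,1]$ for every $t>0$.

Convex problems satisfy a weaker form of generic stability in every dimension.

**Theorem 3.3** *Suppose that the problem is convex on $\mathcal O$, and let $\mu$ be a finite Borel measure on $A$. Then, for a generic $L\in\mathcal O$, we have $\mu(\mathrm{Min}_{L_k}\,\triangle\,\mathrm{Min}_L)\to0$ whenever $L_k\to L$.*

*Proof* Put $\psi(x,L)=2\dim S_L(x)+\mathbf 1_{\mathrm{Min}_L}(x)$. This function is Borel in $x$, since $A\setminus\mathrm{Min}_L$ and the sets $\{x:\dim S_L(x)\ge j\}$ are projections of $\sigma$-compact sets.

We claim that $\psi(x,L)\le\psi(x,L')$ for $L\subseteq L'$ in $\mathcal O$. As $S_L(x)\subseteq S_{L'}(x)$, only the case $x\in\mathrm{Min}_L\setminus\mathrm{Min}_{L'}$ needs proof. There are then $\ell\in(L')^+$ and $x'\in S_{L'}(x)$ with $h(x',\ell)<h(x,\ell)$. By convexity, $h(\cdot,\ell)<h(x,\ell)$ on the relative interior of $S_{L'}(x)$. On $S_L(x)$ equality holds, because $x\in\mathrm{Min}_L$. So the convex set $S_L(x)$ lies in the relative boundary of $S_{L'}(x)$ and has smaller dimension. This proves the claim.

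Let $\Psi(L)=\int\psi(x,L)\,d\mu(x)$. Lemma 2.3, applied to the monotone sets $\{\Psi>r\}$ with $r$ rational, shows that $\Psi$ is continuous at a generic $L$. For small $t>0$ and large $k$, both $L$ and $L_k$ lie between $L^{-t}$ and $L^t$. On $\mathrm{Min}_{L_k}\triangle\mathrm{Min}_L$ the integers $\psi(x,L_k)$ and $\psi(x,L)$ have different parity. Hence
$$\limsup_k\mu(\mathrm{Min}_{L_k}\triangle\mathrm{Min}_L)\le\Psi(L^t)-\Psi(L^{-t}),$$
and the right side tends to $0$ with $t$. □

## 4 Convex problems in one and two variables

In this section, the problem is assumed to be convex on an open set $\mathcal O$. We prove generic upper stability in the plane without strict convexity or well-posedness. The difficulty comes from equivalence classes which are segments, and the next lemma reduces their study to a line.

**Lemma 4.1** *Let $n=2$, $L\in\mathcal O$, and let $C\subseteq A$ be a nondegenerate segment whose points are mutually $\sim_L$-equivalent. Let a line $\Lambda$ cross $C$ transversally at a relative interior point $p$. If $S_L(p)\cap\Lambda=\{p\}$, then $C\subseteq\mathrm{Min}_L$.*

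*Proof* If $S_L(p)$ contained a point $w$ off the line spanned by $C$, it would contain the triangle $\operatorname{conv}(C\cup\{w\})$, and hence points of $\Lambda$ other than $p$. So $S_L(p)$ lies on the line spanned by $C$. For $\ell\in L^+$, the convex function $h(\cdot,\ell)$ is constant on $C$, and so it is at least $h(p,\ell)$ at every feasible point of that line. By (1), $p$ is minimal, and so are the points equivalent to it. □

Let $\Lambda$ be an oriented line which meets $A$, and identify $J=A\cap\Lambda$ with a compact interval. For $L\in\mathcal O$, define

$$\alpha_\Lambda(L)=\sup\{q\in J: h(p,\ell)<h(q,\ell)\text{ for some }p\in J,\ p>q,\text{ and some }\ell\in L^+\},$$

with $\alpha_\Lambda(L)=\min J$ if this set is empty.

**Lemma 4.2** *Let $p\in J$ and $L\in\mathcal O$.*

*(i) If $p<\alpha_\Lambda(L)$, then $S_L(p)$ contains no point $q<p$ of $J$.*

*(ii) If $p>\alpha_\Lambda(L)$, then $S_L(p)$ contains a point $q<p$ of $J$.*

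*(iii) The function $\alpha_\Lambda$ is lower semicontinuous, and $\alpha_\Lambda(L')\to\alpha_\Lambda(L)$ as $L'\to L$ with $L'\supseteq L$.*

*Proof* (i) Some $q'>p$ belongs to the set defining $\alpha_\Lambda(L)$. The corresponding convex function $h(\cdot,\ell)$ is strictly decreasing on $[\min J,q']$.

(ii) By (1), any $q\in(\alpha_\Lambda(L),p)$ will do.

(iii) The strict inequality in the definition survives a small change of $\ell$, and $L\mapsto L^+$ is continuous. This gives lower semicontinuity. Moreover, $\alpha_\Lambda(L')\le\alpha_\Lambda(L)$ if $L'\supseteq L$. □

**Theorem 4.1** *Suppose that the problem is convex on $\mathcal O$. If $n\le2$, it is upper stable at a generic cone of $\mathcal O$. If $n=1$, it is stable at a generic cone of $\mathcal O$.*

*Proof* Call $x\in A$ *ideal* for $L$ if $x\preccurlyeq_Lx'$ for all $x'\in A$. Ideal points are minimal. By Lemma 2.1(i), the set $\mathcal I_V$ of cones having an ideal point in $\operatorname{cl}V$ is closed.

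When $n=2$, let $\Lambda$ range over the oriented lines which meet $A$ and pass through two rational points. For $j\in\mathbb N$, put

$$\mathcal H_{\Lambda,j}=\{L\in\mathcal O:\operatorname{diam}\big(S_L(\alpha_\Lambda(L))\cap\Lambda\big)<1/j\}.$$

By Lemma 2.3, a generic $L\in\mathcal O$ lies on the boundary of none of the sets

$$\mathcal A_V,\quad\mathcal I_V,\quad\operatorname{int}\mathcal G_V,\quad\operatorname{int}\mathcal H_{\Lambda,j},\quad\{\alpha_\Lambda>r\}\ \ (r\in\mathbb Q).$$

Fix such an $L$. In particular, every $\alpha_\Lambda$ is continuous at $L$.

Let $L_k\to L$, $x_k\in\mathrm{Min}_{L_k}$ and $x_k\to x\in V\in\mathcal V$. To prove upper stability, we must show that $L\in\mathcal G_V$. We may assume that $L_k\in\mathcal O$ and $x_k\in V$. The compact convex set $C_k=S_{L_k}(x_k)$ consists of mutually $\sim_{L_k}$-equivalent points. Passing to a subsequence, let $C_k\to C$ in the Hausdorff metric. Then $x\in C$, and the points of $C$ are mutually $\sim_L$-equivalent. After a further passage to a subsequence, one of three cases occurs.

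*Case 1: $C=\{x\}$.* Then $L_k\in\mathcal A_V$ for large $k$. Hence $L\in\mathcal A_V\subseteq\mathcal G_V$.

*Case 2: each $C_k$ has interior points.* A convex function which is constant on a nonempty open set attains its minimum there. So $x_k$ is ideal for $L_k$, and $x$ is ideal for $L$. Hence $L\in\mathcal G_V$.

*Case 3: $n=2$, and $C$ and all $C_k$ are nondegenerate segments.* Choose one of the lines $\Lambda$ crossing $C$ transversally at a relative interior point $p$. For large $k$, it crosses $C_k$ in the same way at a point $p_k$, and $p_k\to p$. We have

$$S_{L_k}(p_k)\cap\Lambda=C_k\cap\Lambda=\{p_k\}.\tag{2}$$

By Lemma 4.2(ii), $p_k\le\alpha_\Lambda(L_k)$ for each of the two orientations of $\Lambda$.

Suppose first that both inequalities are strict for infinitely many $k$, and fix such a $k$. By lower semicontinuity, they remain strict for all $L'\supseteq L_k$ sufficiently close to $L_k$. Lemma 4.2(i) then gives $S_{L'}(p_k)\cap\Lambda=\{p_k\}$. The points of $C_k$ are still equivalent for $L'$, so $x_k\in\mathrm{Min}_{L'}$ by Lemma 4.1. By Lemma 2.2, $L_k\in\operatorname{cl}\operatorname{int}\mathcal G_V$. Therefore $L\in\operatorname{cl}\operatorname{int}\mathcal G_V$, and the choice of $L$ gives $L\in\mathcal G_V$.

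Otherwise, for one fixed orientation, $p_k=\alpha_\Lambda(L_k)$ for infinitely many $k$. By continuity, $p=\alpha_\Lambda(L)$. Fix such a $k$ and any $j$. If $L'\to L_k$ with $L'\supseteq L_k$, then $\alpha_\Lambda(L')\to p_k$ by Lemma 4.2(iii). By (2) and Lemma 2.1(i), the sets $S_{L'}(\alpha_\Lambda(L'))\cap\Lambda$ shrink to $\{p_k\}$. So all $L'\supseteq L_k$ close to $L_k$ belong to $\mathcal H_{\Lambda,j}$, and $L_k\in\operatorname{cl}\operatorname{int}\mathcal H_{\Lambda,j}$. The choice of $L$ now gives $L\in\mathcal H_{\Lambda,j}$ for every $j$, that is, $S_L(p)\cap\Lambda=\{p\}$. By Lemma 4.1, $x\in\mathrm{Min}_L$. This completes the proof of upper stability.

Finally, let $n=1$ and $x\in\mathrm{Min}_L\cap V$. If $S_L(x)=\{x\}$, then $L$ belongs to the open set $\mathcal A_V\subseteq\mathcal G_V$. Otherwise $x$ is ideal, as in Case 2. Choose $W\in\mathcal V$ with $x\in W$ and $\operatorname{cl}W\subseteq V$. Then $L\in\mathcal I_W$, and so $L\in\operatorname{int}\mathcal I_W\subseteq\mathcal G_V$. In both cases $\mathcal G_V$ is a neighbourhood of $L$, which proves lower stability. □

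## 5 Instability in two and three variables

In this section, both bounds of Theorem 4.1 are shown to be exact, even for linear problems.

Fix a unit vector $e\in Y$. For $L\in\mathcal C$, write

$$[a(L),b(L)]=\{\langle\ell,e\rangle:\ell\in L^+,\ \|\ell\|=1\}\subseteq[-1,1].$$

The functions $a$ and $b$ are continuous. Since $L^+$ has interior points, $a(L)<b(L)$. Since $L^+$ is pointed, $a(L)>-1$ or $b(L)<1$.

**Lemma 5.1** *If $b(L)<1$, there are cones $L_k\supseteq L$ with $L_k\to L$ and all $b(L_k)$ rational, and also such cones with all $b(L_k)$ irrational. The same holds for $a$ if $a(L)>-1$.*

*Proof* For $t>0$, the value $b(L^t)$ is attained at a unit vector in $\operatorname{int}L^+$. This vector differs from $e$, so it is not a local maximizer of $\langle\cdot,e\rangle$ on the unit sphere. Hence $b(L^t)<b(L)$, and the intermediate value theorem applies. The proof for $a$ is the same. □

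The next lemma builds on the classical fact that a smooth function on the sphere becomes a support function after a large constant is added (see [19, Section 1.7]).

**Lemma 5.2** *Let $A$ be a box and let $H(x,s)$ be of class $C^\infty$ near $A\times[-1,1]$ and convex in $x\in A$ for each $s\in[-1,1]$. Then there is a linear problem on $A$ such that, for all $L\in\mathcal C$ and $x,x'\in A$,*

$$x'\preccurlyeq_Lx\iff H(x',s)\le H(x,s)\ \text{ for all }s\in[a(L),b(L)].\tag{3}$$

*Proof* For $x,p\in A$ and $\ell\ne0$, put $s=\langle\ell,e\rangle/\|\ell\|$ and

$$\kappa(x,p,\ell)=\|\ell\|\big(M+H(p,s)+\langle\nabla_xH(p,s),x-p\rangle\big).$$

This function is positively homogeneous in $\ell$. At a unit vector $\ell$, its Hessian in $\ell$ annihilates $\ell$, and on $\ell^\perp$ it equals $M$ times the identity plus a uniformly bounded term. For large $M$, therefore, every $\kappa(x,p,\cdot)$ is sublinear, and

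$$\kappa(x,p,\ell)=\max_{\|\ell'\|=1}\langle\nabla_\ell\kappa(x,p,\ell'),\ell\rangle.$$

The maps $x\mapsto\nabla_\ell\kappa(x,p,\ell')$, with $p\in A$ and $\|\ell'\|=1$, are affine and form a compact set. Let $\mathcal U$ be its convex hull. By convexity of $H(\cdot,s)$,

$$h(x,\ell)=\max_{p\in A}\kappa(x,p,\ell)=\|\ell\|\,(M+H(x,s)),\qquad x\in A.$$

Now (3) follows from (1). □

In the rest of this section, $(r_k)$ is an enumeration of $\mathbb Q\cap[-1,1]$. We also fix a convex $C^\infty$ function $\theta$ which vanishes on $(-\infty,0]$ and satisfies $\theta''>0$ on $(0,\infty)$.

**Theorem 5.1** *Let $\mathcal O=\{L\in\mathcal C:e\notin L^+\}$. There is a linear problem in two variables which is stable at no cone of $\mathcal O$. At a generic cone of $\mathcal O$, it is LP well-posed but not lower stable.*

*Proof* Let $x=(u,y)\in A=[-1,1]\times[0,1]$. The perspective function
$$\pi(w,y)=(2-y)\,\theta\big(w/(2-y)\big)$$
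is smooth and jointly convex for $y<2$. It vanishes for $w\le0$, and it is strictly increasing in each variable for $w>0$. Define

$$H(u,y,s)=\theta(u-s)+\sum_{j\ge1}\epsilon_j\,\pi\Big(s-u-\frac1j,\,y\Big)\prod_{k\le j}\theta(|s-r_k|).$$

Choose $\epsilon_j>0$ so small that the series converges with all its derivatives near $A\times[-1,1]$, and that on $A\times[-1,1]$ its $j$th term is at most $2^{-j}\theta(|s-r_k|)$ for every $k\le j$. Take the problem given by Lemma 5.2.

For $u\ge s$ we have $H=\theta(u-s)$. For $u<s$, the function $H$ is nonincreasing in $u$ and nondecreasing in $y$. If in addition $s$ is irrational, it is positive and strictly monotone in both variables. Writing $a=a(L)$ and $b=b(L)$, we claim that

$$\mathrm{Min}_L=\begin{cases}([a,b]\times\{0\})\cup(\{b\}\times[0,1]),& b\notin\mathbb Q,\\ [a,b)\times\{0\},& b\in\mathbb Q.\end{cases}\tag{4}$$

A point with $u>b$ is dominated by $(b,0)$. A point with $u<b$ is either equal to $(\max\{u,a\},0)$ or dominated by it.

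Let $a\le u<b$ and $(u',y')\preccurlyeq_L(u,0)$. Taking $s=u$ in (3) gives $u'\le u$. An irrational $s\in(u,b)$ then gives $(u',y')=(u,0)$. So $(u,0)$ is minimal.

It remains to consider the points with $u=b$, which are mutually equivalent. If $b$ is irrational, they are exactly the zeros of the nonnegative function $H(\cdot,\cdot,b)$, and so they are minimal. Let $b=r_k$ and $\delta=\min\{1/k,b-a\}$. For $s\in[b-\delta,b]$, the terms with $j\le k$ vanish at $(b-\delta,0,s)$. Hence

$$H(b-\delta,0,s)\le\sum_{j>k}2^{-j}\theta(b-s)\le H(b,y,s).$$

For $s\in[a,b-\delta]$, we have $H(b-\delta,0,s)=\theta(b-\delta-s)<H(b,y,s)$. Thus $(b-\delta,0)$ dominates $(b,y)$, and (4) is proved.

On $\mathcal O$ we have $b<1$. By (4) and Lemma 5.1, upper stability fails when $b(L)$ is rational and lower stability fails when it is irrational. By Lemma 5.1 again, the closed sets $\{b=r_k\}$ have empty interior in $\mathcal O$, so $b(L)$ is generically irrational.

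In that case $\mathrm{Min}_L$ is compact. Every cluster point of an LP minimizing sequence then belongs to $S_L(v)$ for some $v\in\mathrm{Min}_L$, and hence is minimal. So $(P_{L,A})$ is LP well-posed. □

For the construction in three variables we need the following estimate.

**Lemma 5.3** *Let $\beta(u,s)$ and $f(w)$ be smooth, and let $f$ be linear, or nonnegative and convex, on a box $Q$. There is a constant $C$ such that $\beta(u,s)^2f(w)^2+Cu^2$ is convex in $(u,w)\in[-1,1]\times Q$ for every $s\in[-1,1]$.*

*Proof* Denoting derivatives along a line in the variables $(u,w)$ by primes, we have

$$\tfrac12(\beta^2f^2)''=(\beta f'+2\beta'f)^2+\beta^2ff''+\big(\beta\beta''-3(\beta')^2\big)f^2.$$

The first two terms are nonnegative, and the last one is at least $-C(u')^2$ for a suitable $C$. □

**Theorem 5.2** *For every $m\ge2$ there is a linear problem on $A=[-1,1]^3$ which is neither upper stable nor lower stable at any cone of $\mathcal C$. More precisely, for each $L\in\mathcal C$ both parts of the convergence fail along one sequence $L_k\to L$ with $L_k\supseteq L$.*

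*Proof* Write $x=(u,z,y)$. We construct a problem in which points with a given value of $u$ are compared through a prescribed list of convex functions of $(z,y)$.

*Step 1: the list.* The set
$$\Gamma=\big([-1,1]\times\{-1,1\}\big)\cup\{(r_k,1-1/k):k\ge1\}$$
is compact. Write $\mathbb R^2\setminus\Gamma$ as a countable union of bounded open rectangles $U_i\times Z_i$. By Lemma 5.3, there are smooth functions $\beta_i$, nonzero exactly on $Z_i$, such that $z^2+\beta_i(z)^2y^2$ is convex on $[-1,1]^2$. For rational $r\in(-1,1)$, put

$$g_r(z)=\frac{\theta(z-r)}{\theta(1-r)}+\frac{\theta(r-z)}{\theta(1+r)}.$$

This convex function is strictly decreasing on $[-1,r]$ and strictly increasing on $[r,1]$, and $g_r(\pm1)=1$. Consider the following countable list of smooth nonnegative convex functions on $[-1,1]^2$.

| Type | Function | To be active exactly when |
|---|---|---|
| 1 | $\theta(y)$ | $u<b(L)$ |
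| 2 | $\theta(-y)$ | $u>a(L)$ |
| 3 | $g_r(z)$ | always |
| 4 | $\theta(z+1-1/k)$ | $u\notin\{r_1,\dots,r_k\}$ |
| 5 | $z^2+\beta_i(z)^2y^2$ | $u\in U_i$ |

Enumerate these functions as $(f_j)$. Let $W_j=\mathbb R$ for types 1, 2 and 3. For types 4 and 5, let $W_j$ be the open set of values of $u$ given in the table.

*Step 2: the problem.* Choose pairwise disjoint open sets $T_j\subseteq\mathbb R\setminus\{0\}$ which accumulate at $0$. For type 1 the set is to lie in $(0,\infty)$, for type 2 in $(-\infty,0)$, and for the other types it is to accumulate at $0$ from both sides. The open sets
$$O_j=\{(u,s):u\in W_j,\ s-u\in T_j\}$$
are pairwise disjoint and miss the diagonal. Write $O_j=\bigcup_l\{\gamma_{jl}\ne0\}$ with smooth compactly supported functions $\gamma_{jl}$, and define

$$H(u,z,y,s)=(u-s)^2+\sum_{j,l}\epsilon_{jl}\,\gamma_{jl}(u,s)^2f_j(z,y)^2.$$

Choose $\epsilon_{jl}>0$ so small that the series converges with all its derivatives near $A\times[-1,1]$ and that $\sum\epsilon_{jl}C_{jl}\le1$, where $C_{jl}>0$ are the constants from Lemma 5.3. Then $H$ is convex in $x$. Take the problem given by Lemma 5.2.

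Fix $L$ and write $a=a(L)$, $b=b(L)$. As a function of $u$, $H$ is convex, vanishes at $u=s$ and is positive elsewhere. So a point with $u\notin[a,b]$ is dominated by the point obtained by moving $u$ to the nearest endpoint of $[a,b]$.

Let $u\in[a,b]$. Call $f_j$ *active* if $(u,s)\in O_j$ for some $s\in[a,b]$. Since $a<b$, this happens exactly as stated in the table. Taking $s=u$ in (3), and then using the disjointness of the sets $O_j$, we obtain

$$(u',z',y')\preccurlyeq_L(u,z,y)\iff u'=u\ \text{ and }\ f_j(z',y')\le f_j(z,y)\text{ for all active }f_j.\tag{5}$$

*Step 3: the minimal solutions.* Let $u\in[a,b]$. If $z=1$, then $(u,z,y)$ is dominated by $(u,0,0)$. If $z=-1$ and $u=r_k$, it is dominated by $(u,-1+1/k,0)$, because the active functions of type 4 vanish at that point. In both cases the functions of type 3 decrease strictly.

In all other cases, (5) forces $z'=z$. For $|z|<1$ this follows from the functions $g_r$ with $r$ on either side of $z$. For $z=-1$ and $u$ irrational it follows from the functions of type 4, which are then all active.

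For fixed $z$, every $f_j$ is minimized at $y=0$. So in these cases $(u,z,y)$ is minimal if and only if $f_j(z,y)=f_j(z,0)$ for all active $f_j$. For $y>0$ this means that $u=b$ and $(u,z)\in\Gamma$. For $y<0$ it means that $u=a$ and $(u,z)\in\Gamma$.

Define $\zeta(u)=-1$ for irrational $u$ and $\zeta(r_k)=1-1/k$. We have shown that

$$\begin{aligned}\mathrm{Min}_L\cap\{y>0\}&=\{(b,\zeta(b))\}\times(0,1],\\ \mathrm{Min}_L\cap\{y<0\}&=\{(a,\zeta(a))\}\times[-1,0).\end{aligned}\tag{6}$$

*Step 4: instability.* Suppose that $b<1$. By Lemma 5.1, choose $L_k\supseteq L$ with $L_k\to L$ such that $b_k=b(L_k)$ is rational if $b$ is irrational, and irrational if $b$ is rational. Then $|\zeta(b_k)-\zeta(b)|\ge1$.

By (6), the points $(b_k,\zeta(b_k),1)\in\mathrm{Min}_{L_k}$ have distance at least $1$ from $\mathrm{Min}_L$, and so do their cluster points. Also, the point $(b,\zeta(b),1)\in\mathrm{Min}_L$ has distance at least $1$ from every $\mathrm{Min}_{L_k}$. Hence both parts fail.

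If $b=1$, then $a>-1$, and the same argument applies to the second line of (6). □

Theorems 4.1, 5.1 and 5.2 give the following classification. For larger $n$, the examples are extended by variables on which $F$ does not depend.

**Corollary 5.1** *Let $m\ge2$ and $n\ge1$, and consider the problems in $n$ variables which are convex on $\mathcal C$.*

*(i) Each of them is upper stable at a generic cone if and only if $n\le2$.*

*(ii) Each of them is lower stable at a generic cone if and only if $n=1$.*

**Remark 5.1** Convergence in $\mathcal C$ implies the condition $\operatorname{Ls}(\operatorname{int}L_k)^c\subseteq(\operatorname{int}L)^c$ used in [6]. Thus, if strict convexity is weakened to convexity in [6, Corollary 5.2], a single problem can violate the conclusion at every $L\in\mathcal C$. Theorem 5.2 also shows that LP well-posedness cannot be omitted from Theorem 3.2, and Theorem 5.1 shows that it does not yield the lower part.

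## 6 Finitely many scenarios and polyhedral cones

In the preceding section, a dense set of exceptional values was built into the data. Here we show that, with three objectives, instability on an open set of cones also occurs for polyhedral data. It then comes from the geometry of the cones themselves.

Let $Y=\mathbb R^2\times\mathbb R$ and $e_3=(0,0,1)$. For $0<r<1$, consider the open set

$$\mathcal O_r=\{L\in\mathcal C:\ e_3\in\operatorname{int}L,\ \ t>r\|v\|\text{ for all }(v,t)\in L\setminus\{0\}\}.$$

It contains the Lorentz cone $\{(v,t):t\ge\|v\|\}$. The horizontal sections of $L\in\mathcal O_r$ at positive heights are planar convex bodies. The cone is *strictly convex* if their boundaries contain no segments.

**Theorem 6.1** *For each $r\in(0,1)$ there is a linear problem with three objectives, $21$ scenarios and eight variables, two of which are denoted by $y,z\in[0,1]$, such that the following hold for $L\in\mathcal O_r$.*

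*(i) If $L$ is strictly convex, then $yz=0$ at every minimal solution.*

*(ii) If $L$ is polyhedral, then $y=z=1$ at some minimal solution.*

*Proof* The variables are $x=(v,t,d,\rho,y,z)$, where $v,d\in[-1,1]^2$ and $t,\rho,y,z\in[0,1]$. Put $c=(v,t)$ and $\hat d=(d,0)$. Define the planar sets

$$\begin{aligned}G_1(x)&=\{v\},& G_2(x)&=\operatorname{conv}\{(0,0),(1,\rho),(y,d_1)\},\\ G_3(x)&=\operatorname{conv}\{(0,0),(1,\rho),(1-z,0)\},& G_4(x)&=\operatorname{conv}\{(0,0),(z,0)\},\end{aligned}$$

and the set $T(x)=\operatorname{conv}\{c,\,-c+\hat d,\,-c-\hat d\}\subseteq Y$. At $\ell_s=(s,1)$, $s\in\mathbb R^2$, the support function of $T(x)$ is

$$\tau(x,s)=\max\{\langle\ell_s,c\rangle,\ |\langle s,d\rangle|-\langle\ell_s,c\rangle\},$$

and $|\langle\ell_s,c\rangle|\le\tau(x,s)\le1+3\|s\|$.

Let $M=1+8/r$ and $P=[-M,M]^2\times\{0\}$. Choose distinct $s_1,\dots,s_4\in\mathbb R^2$ with $(3+2M)\|s_i\|<2$. For small $\epsilon>0$, define the injective affine maps

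$$\iota_i(g)=\big(s_i,\ 3-\tfrac12\|s_i\|^2\big)+\epsilon\,\big(g,\,-\langle s_i,g\rangle\big),\qquad g\in\mathbb R^2,$$

and put

$$F(x)=\operatorname{conv}\Big((T(x)+P)\cup\bigcup_{i=1}^4\iota_i(G_i(x))\Big).$$

This is the convex hull of $12+1+3+3+2=21$ affine functions of $x$.

The functional $\ell_{s_i}$ equals $3+\frac12\|s_i\|^2$ on the range of $\iota_i$. It is less than $3$ on $T(x)+P$, and at $\iota_j(0)$ it equals $3+\frac12\|s_i\|^2-\frac12\|s_i-s_j\|^2$. So, for $\epsilon$ small enough, $\ell_{s_i}$ exposes the face $\iota_i(G_i(x))$ of $F(x)$ for every $x\in A$, with a maximum independent of $x$.

For $\epsilon$ small and $\|s\|\ge r/2$, we also have $\ell_s\le\|s\|+4\le M\|s\|$ on every $\iota_i(G_i(x))$. Hence

$$h(x,\ell_s)=\tau(x,s)+M\|s\|_1\qquad(\|s\|\ge r/2).$$

Fix $L\in\mathcal O_r$. The cone $L^+$ is generated by the vectors $\ell_s$ with $s$ in a convex body $D$, and the interior of $D$ contains the closed disc of radius $r$. In particular, each $\ell_{s_i}$ is positive on $L\setminus\{0\}$. It follows that

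$$x'\preccurlyeq_Lx\ \Longrightarrow\ \begin{cases}G_i(x')\subseteq G_i(x)&\text{for all }i,\\ \tau(x',s)\le\tau(x,s)&\text{for }s\in D,\ \|s\|\ge r/2.\end{cases}\tag{7}$$

Indeed, if a point of $\iota_i(G_i(x'))$ equals $p-l$ with $p\in F(x)$ and $l\in L$, then applying $\ell_{s_i}$ gives $l=0$ and $p\in\iota_i(G_i(x))$. Conversely, the convexity of $F(x)-L$ gives

$$G_i(x')\subseteq G_i(x)\text{ for all }i\ \text{ and }\ T(x')\subseteq T(x)-L\ \Longrightarrow\ x'\preccurlyeq_Lx.\tag{8}$$

(i) Let $x$ be minimal with $y,z>0$. We show that $L$ is not strictly convex.

If $\rho=0$, replacing $z$ by $0$ strictly shrinks $G_4$ and leaves the other sets unchanged. By (7) and (8), this contradicts minimality. So $\rho>0$. If $d=0$, replacing $y$ by $0$ strictly shrinks $G_2$, which is again a contradiction. So $d\ne0$.

Let $x'$ be obtained from $x$ by replacing both $d$ and $y$ by $0$. Then $x'\preccurlyeq_Lx$ by (8), and hence $x\preccurlyeq_Lx'$. By (7),

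$$|\langle s,d\rangle|-\langle\ell_s,c\rangle\le|\langle\ell_s,c\rangle|\qquad(s\in D,\ \|s\|\ge r/2).$$

When $\langle s,d\rangle\ne0$, this forces $|\langle s,d\rangle|\le2\langle\ell_s,c\rangle$. The last inequality extends by continuity to the boundary of $D$, and by convexity to all of $D$. Thus $2c\pm\hat d\in L$. As $\hat d\notin L$, it follows that $c\in L\setminus\{0\}$ and $t>0$.

Suppose that $c\in\operatorname{int}L$. Let $x''$ be obtained from $x'$ by replacing $c$ by $c''=c-\eta e_3\in L$, with $\eta>0$ small. Then $T(x'')=[-c'',c'']\subseteq c-L$, so $x''\preccurlyeq_Lx$ by (8). On $D$ we have $\tau(x'',s)=\langle\ell_s,c\rangle-\eta<\tau(x,s)$. By (7), $x''$ dominates $x$, a contradiction.

So $2c$ is a boundary point of $L$ and the midpoint of a nondegenerate horizontal segment in $L$. Hence $L$ is not strictly convex.

(ii) The section of $L$ at height $1$ is a polygon, and it has an edge which is not parallel to the second coordinate axis. Let $c$ be a small positive multiple of the midpoint of this edge. Choose a small $d$ parallel to the edge with $d_1>0$ and $2c\pm\hat d\in L$. Put $\rho=d_1$ and $y=z=1$. For the resulting point $x\in A$,

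$$G_2(x)=G_3(x)=[(0,0),(1,\rho)],\qquad T(x)\subseteq c-L.$$

Let $x'\in S_L(x)$. The inclusions in (7) give $v'=v$, $\rho'=\rho$ and $z'=1$, and hence $G_i(x')=G_i(x)$ for all $i$.

Since $c$ is a nonzero boundary point of $L$, there is $s\in D$ with $\langle\ell_s,c\rangle=0$, and necessarily $\|s\|>r$. By (7),

$$|t'-t|=|\langle\ell_s,c'\rangle|\le\tau(x',s)\le\tau(x,s)=0.$$

Thus $c'=c$ and $T(x)\subseteq c'-L\subseteq T(x')-L$. By (8), $x\preccurlyeq_Lx'$. Hence $x$ is minimal. □

**Corollary 6.1** *The problem of Theorem 6.1 is stable at no cone of $\mathcal O_r$. If $L\in\mathcal O_r$ is strictly convex and $(L_k)$ is any sequence of polyhedral cones in $\mathcal C$ converging to $L$, then $\operatorname{Ls}\mathrm{Min}_{L_k}$ contains a point at distance at least $1$ from $\mathrm{Min}_L$.*

*Proof* By compactness and Theorem 6.1(ii), $\operatorname{Ls}\mathrm{Min}_{L_k}$ contains a point with $y=z=1$. Such a point has distance at least $1$ from the set $\{yz=0\}$, and the second assertion follows from Theorem 6.1(i).

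Polyhedral cones and strictly convex cones are both dense in $\mathcal O_r$. If the problem were stable at some $L\in\mathcal O_r$, upper stability along polyhedral cones would give a point of $\operatorname{cl}\mathrm{Min}_L$ with $y=z=1$. Lower stability along strictly convex cones would give $yz=0$ on $\operatorname{cl}\mathrm{Min}_L$. This is a contradiction. □

**Remark 6.1** Three is the least number of objectives for which a linear problem with finitely many scenarios can be unstable on an open set of cones. With two objectives such a problem is generically stable by Theorem 3.1(ii). The set criterion is also essential. For a single-valued map, the proof of Theorem 3.1(i) gives $\mathrm{Min}_{L'}\subseteq\mathrm{Min}_L$ for every $L'\supseteq L$ in $\mathcal C$, so outer approximations of the cone never create false solutions.
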